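# What a Local Independence Graph Implies without Measurable Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Local independence graphs are defined by pairwise statements, and δ–separation is known to be valid for them when the components are measurably separable. This condition can fail when some transitions are impossible. We determine exactly what the graph implies without it, for multi–state processes with intensities, no simultaneous jumps and independent initial states. If no jump is forced to occur by a deadline, the answer is δ–separation in an explicit supergraph. For such processes we also give a polynomial–time criterion for the consequences of any list of saturated local independencies, and construct a homogeneous finite Markov process in which all other statements fail. If deadlines are allowed, a second exact criterion shows that the graph implies much less. Measurable separability itself is undecidable for homogeneous finite Markov processes with three components.

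## 1 INTRODUCTION

A component $Y_j$ of a multivariate process is locally independent of $Y_k$ if its intensity can be computed without the past of $Y_k$ (Schweder, 1970; Aalen, 1987). The local independence graph has an edge $(k,j)$ whenever this cannot be done. Didelez (2006, 2008) showed that δ–separation in this graph yields further local independencies, including those of subprocesses. The step from omitting one component to omitting several uses the asymmetric graphoid property of left intersection. It is derived from the assumption

$$\mathcal F^A_t\cap\mathcal F^B_t=\mathcal F^{A\cap B}_t\qquad\text{for all }A,B\subset V\text{ and all }t, \tag{1}$$

known as *measurable separability* (Florens et al., 1990). The resulting equivalence of Markov properties is used in learning such graphs (e.g. Mogensen, 2023). We ask how much of it remains without (1).

Consider a patient who receives one of two mutually exclusive treatments ($Y_1,Y_2$), is then discharged ($Y_3$), and may later relapse ($Y_4$). Each component jumps at most once, from 0 to 1. The treatments have rate 1 until one of them is given, and discharge has rate $Y_1+Y_2$. Relapse has rate

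$$Y_3(1+Y_2)=Y_3(2-Y_1).$$

Either treatment can be omitted from this rate, so the graph has the edges

$$1\rightleftarrows2,\qquad 1\to3\leftarrow2,\qquad 3\to4. \tag{2}$$

Discharge δ–separates the treatments from relapse, yet the choice of treatment changes the rate of relapse by a factor of two. No two components jump together, so orthogonal martingales do not prevent this.

For random variables, the corresponding failure of intersection is governed by the connectivity of the support (Peters, 2015), and Matúš (1992) characterized the undirected graphs whose Markov properties are always equivalent. In that setting pairwise statements alone imply no new conditional independence, as three identical variables show. Processes behave differently. A constraint on the support has to be created by the dynamics, and this leaves edges in the graph.

Our main result, Theorem 4.4, gives all consequences of any list of saturated local independencies for processes without deadlines. It yields the exact replacement for δ–separation, and the exact class of graphs for which (1) can be dropped. It also shows that saturated local independence has no finite axiomatization for these processes, unlike saturated conditional independence (Geiger and Pearl, 1993). Two ideas in the proof come from computer science: the rectangle property of communication protocols (Kushilevitz and Nisan, 1997), and the deletion of a last message, used to show that common knowledge cannot be gained asynchronously (Chandy and Misra, 1986; Halpern and Moses, 1990).

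Section 2 fixes the class of processes and Section 3 introduces the separation criteria. Section 4 proves that they are exact, and then turns to deadlines and to the undecidability of (1).

## 2 LOCAL INDEPENDENCE

### 2.1 MULTI–STATE PROCESSES

Throughout, a *process* is a family $\mathbf Y=(Y_j)_{j\in V}$ of right–continuous step processes on $[0,\infty)$, with $V$ and the state spaces $\mathcal S_j$ finite. We assume that there is no explosion, that no two components jump together, that intensities exist, and that the initial states are independent with laws $\pi_j$. The history of $\mathbf Y_A$ is denoted by $\mathcal F^A_t$. All statements about σ–fields, including (1), are understood up to null sets.

Let $\alpha_j(t,x;y)<\infty$ be the intensity of a jump of $Y_j$ to state $y$ along the path $x$, and let $\alpha_j(t,x)$ be the vector of these intensities. It is predictable, so it depends on $x$ only before $t$. We have a composable finite Markov process (CFMP) if every $\alpha_j$ depends only on $t$ and $x(t^-)$. It is homogeneous if there is no dependence on $t$.

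Under the reference law $Q$, the components are independent, start uniformly, and jump to each other state at rate 1. By Jacod's formula (Andersen et al., 1993, Section II.7), the density of $\mathbf Y$ on $[0,t)$ with respect to $Q$ is

$$p_t(x)=c_t\prod_{j\in V}L_j(t,x), \tag{3}$$

where $c_t>0$ is a constant and

$$L_j(t,x)=\pi_j(x_j(0))\prod_{s<t:\;x_j\text{ jumps at }s}\alpha_j(s,x;x_j(s))\;\exp\Big(-\int_0^t\sum_y\alpha_j(s,x;y)\,ds\Big).$$

We call $x$ *possible at $t$* if $p_t(x)>0$. It is then possible at all earlier times.

We choose versions of the intensities for which the product of the exponential factors is continuous in $t$ for every $x$. Such versions are obtained by dividing the conditional density of the next jump by its survival function, and using 0 where the latter vanishes. This gives the following continuation property.

**(C)** If $x$ is possible at $\tau$, and any jump of $x$ at $\tau$ has positive intensity, then $x$ is possible at some later time.

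**Definition 2.1** *Deadline–free process*
A process is deadline–free if its intensities can be chosen so that all the integrals in (3) are finite for every $t$ and $x$.

For such processes we use these versions, so a possible path remains possible as long as it does not jump. Every process with locally bounded intensities is deadline–free, and hence so is every homogeneous CFMP. An event whose time is uniform on $(0,1)$ has a deadline.

The next lemma deals with null sets when paths are modified.

**Lemma 2.2** *Good times*
Let $X,\tilde X$ be independent with law $Q$. Let $Z$ be a path constructed from them in an adapted way, whose law on each $[0,t)$ is absolutely continuous with respect to $Q$. If $N$ is a predictable $dt\otimes Q$–null set, then almost surely $(s,Z)\notin N$ for almost all $s$ and for all jump times $s$ of $(X,\tilde X)$.

**Proof:** The predictable process $1_N(s,Z)$ has expectation zero for almost all $s$. Since $(X,\tilde X)$ has constant total jump intensity, the expected sum of this process over the jump times is also zero. ∎

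It follows that (3) may be computed from any versions. Along $Q$–almost every path, a second version agrees with ours at every jump time, and almost every other time, at which the path is possible. By (C), the two products agree up to and including the factor that first makes them zero. Both remain zero afterwards.

### 2.2 SATURATED STATEMENTS

**Definition 2.3** *Local independence*
For disjoint $A,B,C\subset V$ we write $A\not\to B\mid C$ if, for all $b\in B$ and almost all $t$,

$$E\big(\alpha_b(t,\mathbf Y)\mid\mathcal F^{A\cup B\cup C}_{t^-}\big)=E\big(\alpha_b(t,\mathbf Y)\mid\mathcal F^{B\cup C}_{t^-}\big).$$

The statement is *saturated*, and written $A\not\to B\mid\text{rest}$, if $A\cup B\cup C=V$.

We say that a set $S\ni j$ *suffices for $j$* if $V\setminus S\not\to\{j\}\mid\text{rest}$. Equivalently, there is a predictable function $\beta$ such that

$$N=\{(t,x):\ p_t(x)>0,\ \alpha_j(t,x)\ne\beta(t,x_S)\}$$

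is $dt\otimes Q$–null. Supersets of a sufficient set suffice. In the proofs below, a time $s$ is *good* if $(s,Z)\notin N$ for all of the countably many paths $Z$ and sets $N$ in use. By Lemma 2.2, almost all times and all jump times are good, almost surely.

## 3 GRAPHICAL REPRESENTATION

The *local independence graph* $G$ of a process omits the edge $(k,j)$, $k\neq j$, exactly when $\{k\}\not\to\{j\}\mid\text{rest}$. It is determined by the law of the process. A graph drawn from a rate matrix on the whole product space need not be, because it can depend on rates in unreachable states.

We write $\mathrm{cl}(j)=\mathrm{pa}(j)\cup\{j\}$, and $\mathrm{An}(A)$ for $A$ together with its ancestors. A set $W$ is ancestral if $\mathrm{An}(W)=W$. Given disjoint $A,B,C$, we always put

$$U=V\setminus(B\cup C).$$

To check whether $C$ *δ–separates* $A$ from $B$, one restricts $G$ to $\mathrm{An}(A\cup B\cup C)$, deletes the edges leaving $B$, moralizes, and checks ordinary separation (Didelez, 2006). The *global* dynamic Markov property says that each δ–separation gives $A\not\to B\mid C$. The *local* property says that $\mathrm{cl}(j)$ suffices for $j$, for every $j$.

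A reformulation will be useful. Given $W\subset V$ and sets $D_m\subset U\cap W$ for $m\in W$, join two vertices of $U\cap W$ if they lie in a common $D_m$. The connected components are the *$D$–blocks of $W$*. Consider the condition

$$\text{no }D\text{–block of }\mathrm{An}(A\cup B\cup C)\text{ meets both }A\text{ and }\textstyle\bigcup_{b\in B}D_b. \tag{4}$$

With $D_m=\mathrm{cl}(m)\cap U$, this is δ–separation. Indeed, the joins are the moral edges inside $U$, and once the edges leaving $B$ are deleted, the neighbours of $b\in B$ are its parents.

**Definition 3.1** *Strong δ–separation*
A vertex $m$ is a *junction* for $U$ if $|\mathrm{cl}(m)\cap U|\ge2$. Let $G\langle U\rangle$ arise from $G$ by adding the edge $(k,j)$, $k\ne j$, whenever $k\in\mathrm{cl}(m)\cap U$ for some junction $m\in\mathrm{An}(j)$. Then $C$ *strongly δ–separates* $A$ from $B$ if it δ–separates them in $G\langle U\rangle$.

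We extend this criterion to arbitrary saturated premises. A *list* $\Sigma$ is a set of statements $I\not\to\{j\}\mid\text{rest}$. Single targets are no restriction, by Definition 2.3. A non–empty set $K$ is *removable for $j$* if $K\subset I$ for some statement in $\Sigma$ with target $j$. The graph $G_\Sigma$ has the edge $(k,j)$, $k\neq j$, unless $\{k\}$ is removable for $j$. When a list is given, ancestors and closures refer to $G_\Sigma$.

**Definition 3.2** *Σ–separation*
Put $D^0_j=\emptyset$. For $r\ge1$, let $D^r_j$ be the union of those $D^{r-1}$–blocks of $\mathrm{An}(j)$ that are not removable for $j$. Put $q=|V|^2$ and $D=D^q$. Then $C$ *Σ–separates* $A$ from $B$ if (4) holds for this $D$.

Supersets of non–removable sets are non–removable, so the sets $D^r_j$ increase with $r$. Their total size is at most $q$, whence $D^{q+1}=D^q$. The criterion can thus be checked in polynomial time. Note that $D^1_j=\mathrm{cl}(j)\cap U$. Also, $D_j$ is a connected union of $D$–blocks of $\mathrm{An}(j)$, so it is empty or a single block.

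**Lemma 3.3** *The pairwise list*
If $\Sigma$ consists of the statements $\{k\}\not\to\{j\}\mid\text{rest}$ for the missing edges of $G$, then Σ–separation is strong δ–separation in $G$.

**Proof:** A block is non–removable for $j$ exactly when it has at least two vertices or lies in $\mathrm{cl}(j)$. Hence $D^2_j$ is the intersection of $U$ with the closure of $j$ in $G\langle U\rangle$. The graphs $G$ and $G\langle U\rangle$ have the same ancestral sets, so strong δ–separation is (4) for $D^2$.

A $D^2$–block of $\mathrm{An}(j)$ with at least two vertices contains some $D^2_m$ of size at least two, with $m\in\mathrm{An}(j)$. It therefore contains $\mathrm{cl}(m')\cap U$ for a junction $m'\in\mathrm{An}(j)$, and so meets $D^2_j$. Thus $D^3_j$ is the $D^2$–block of $\mathrm{An}(j)$ containing $D^2_j$, or is empty if $D^2_j$ is empty. Consequently $D^2$ and $D^3$ have the same blocks in every ancestral set. It follows that $D=D^3$, and that (4) is the same for $D$ as for $D^2$. ∎

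## 4 ASYMMETRIC GRAPHOIDS WITHOUT LEFT INTERSECTION

### 4.1 PROPERTIES OF LOCAL INDEPENDENCE

Two forms of left intersection hold without (1). The first requires the targets of any two premises to cover $V$.

**Proposition 4.1** *Covering intersection*
For any process, suppose that $A_i\not\to B_i\mid\text{rest}$ for $i=1,\dots,n$, and that $B_i\cup B_l=V$ for $i\ne l$. Then

$$\textstyle\bigcup_iA_i\not\to\bigcap_iB_i\mid\text{rest}.$$

**Proof:** Since $(B_1\cap\dots\cap B_{n-1})\cup B_n=V$, induction reduces the claim to $n=2$. The sets $A_1,A_2$ are disjoint, because their intersection avoids $B_1\cup B_2$.

Take $X,\tilde X$ as in Lemma 2.2. Let $Z^{00}=X$, and obtain $Z^{10},Z^{01},Z^{11}$ by substituting the components of $\tilde X$ on $A_1$, $A_2$ and $A_1\cup A_2$, respectively. At a good time $s$ at which all four paths are possible,

$$\begin{aligned}\alpha_j(s,Z^{10})&=\alpha_j(s,Z^{00}),&\alpha_j(s,Z^{01})&=\alpha_j(s,Z^{11})&&\text{for }j\in B_1,\\ \alpha_j(s,Z^{10})&=\alpha_j(s,Z^{11}),&\alpha_j(s,Z^{01})&=\alpha_j(s,Z^{00})&&\text{for }j\in B_2.\end{aligned} \tag{5}$$

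In each equation the two paths have the same $j$-th component.

Suppose that $Z^{00}$ and $Z^{11}$ are possible at $t$. We show that the other two paths are as well. All four are possible at 0, because the initial states are independent. Let $\tau$ be the supremum of the times $s\le t$ at which all four are possible. As $B_1\cup B_2=V$, (5) shows that every $L_j(\tau,Z^{10})$ and $L_j(\tau,Z^{01})$ equals $L_j(\tau,Z^{00})$ or $L_j(\tau,Z^{11})$. So all four paths are possible at $\tau$.

If $\tau<t$ and $Z^{10}$ or $Z^{01}$ jumps at $\tau$, then $\tau$ is good. By (5), this jump has the same intensity as the corresponding jump of $Z^{00}$ or $Z^{11}$, which is positive. Thus $\tau<t$ would contradict (C), and we have $\tau=t$.

For $j\in B_1\cap B_2$ and almost all $t$, (5) now gives $\alpha_j(t,Z^{00})=\alpha_j(t,Z^{11})$ almost surely on $\{p_t(Z^{00})p_t(Z^{11})>0\}$. In other words, two conditionally independent draws of the history of $\mathbf Y$, given its history outside $A_1\cup A_2$, have the same $\alpha_j$. The conditional law of $\alpha_j$ is therefore degenerate. ∎

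The second form concerns sets without incoming edges.

**Proposition 4.2** *Ancestral intersection*
Let $\mathbf Y$ be deadline–free, and suppose that $\{k\}\not\to W\mid\text{rest}$ for every $k\notin W$. If $S$ suffices for $j\in W$, then so does $S\cap W$. In particular $W$ suffices, and $\mathbf Y_W$ is a deadline–free process with the same intensities as in $\mathbf Y$.

**Proof:** Put $R=V\setminus W$ and let $X$ have law $Q$. Consider the following family of paths, all equal to $X$ on $W$:

- for each $n\ge0$, the path in which $X_R$ is frozen after its $n$-th jump;
- for each state of $\mathbf Y_R$ with positive initial probability, the path that stays in this state on $R$.

Lemma 2.2 applies to each of them. Suppose that $X$ is possible at $t$. On $[0,t)$ the family is finite and contains $X$. Any two members are connected by a chain of members in which neighbours differ in a single component of $R$. For the second kind of path, this uses the independence of the initial states. Hence, at a good time at which all members are possible, they have the same $\alpha_j$ for every $j\in W$.

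All members are possible at 0, and they remain possible between jumps. We proceed through the jumps of $X$ before $t$. A jump in $W$ has the same positive intensity in every member. A member that makes a jump in $R$ coincides with $X$ up to that time, so this jump has positive intensity too. Thus all members are possible at $t$.

Fix a state of $\mathbf Y_R$ with positive initial probability. Let $x^*$ be $x$ with $x_R$ replaced by this constant. For almost all $(t,x)$ with $p_t(x)>0$, we have shown that $x^*$ is possible at $t$ and that

$$\alpha_j(t,x)=\alpha_j(t,x^*)=\beta(t,x^*_S),$$

where $\beta$ is the function associated with $S$. The last expression depends only on $x_{S\cap W}$. Finally, the functions $\alpha_j(t,x^*)$ depend only on $x_W$, so they are intensities for $\mathbf Y_W$, and their integrals are finite. ∎

To pass to unsaturated statements we factorize the likelihood, as in Didelez (2008). This step does not need (1).

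**Lemma 4.3** *Factorization*
For any process, let $D_j\subset U$ be such that $D_j\cup B\cup C$ suffices for $j$, for every $j\in V$. If no $D$–block of $V$ meets both $A$ and $\bigcup_{b\in B}D_b$, then $A\not\to B\mid C$.

**Proof:** Let $K$ be the union of the blocks meeting $A$, and let $K'=U\setminus K$. Every $D_j$ lies in $K$ or in $K'$. With the corresponding versions of the intensities, (3) is a function of $x_{K\cup B\cup C}$ times a function of $x_{K'\cup B\cup C}$. Since $Q$ is a product measure, the histories of $K$ and $K'$ are independent given that of $B\cup C$. The claim follows because $A\subset K$, while $\alpha_b$ depends only on $x_{K'\cup B\cup C}$ for $b\in B$. ∎

### 4.2 PROPERTIES OF Σ–SEPARATION

These three properties account for all consequences of a list.

**Theorem 4.4** *Σ–separation is sound and complete*
Let $\Sigma$ be a list of saturated statements.

(i) In every deadline–free process satisfying $\Sigma$, we have $A\not\to B\mid C$ whenever $C$ Σ–separates $A$ from $B$.

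(ii) There is a homogeneous CFMP, with a fixed initial state and all rates in $\{0,1\}$, that satisfies $\Sigma$ and has no local independencies other than the Σ–separations. Its local independence graph is $G_\Sigma$.

**Proof of (i):** Proposition 4.2 applies to every ancestral set of $G_\Sigma$. We show by induction on $|\mathrm{An}(j)|$ that

$$S_j=D_j\cup(\mathrm{An}(j)\setminus U)$$

suffices for $j$.

Let $W=\mathrm{An}(j)$ and $m\in W$, and let $K$ be a $D$–block of $W$ disjoint from $D_m$. We claim that $W\setminus K$ suffices for $m$. If $\mathrm{An}(m)\ne W$, this follows from the induction hypothesis, since $S_m\subset W\setminus K$. If $\mathrm{An}(m)=W$, then $K$ is removable for $m$, because $D_m=D_m^{q+1}$. Hence $V\setminus K$ suffices, and so does $W\setminus K$ by Proposition 4.2.

In the process $\mathbf Y_W$ we therefore have $K\not\to B_K\mid\text{rest}$ for every block $K$, where

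$$B_K=\{m\in W:D_m\cap K=\emptyset\}.$$

Each $D_m$ meets at most one block, so $B_K\cup B_{K'}=W$ for distinct blocks. Proposition 4.1 shows that all blocks disjoint from $D_j$ can be omitted together from $\alpha_j$. What remains of $W$ is $S_j$, which completes the induction.

Now apply Lemma 4.3 to the subprocess on $\mathrm{An}(A\cup B\cup C)$. ∎

**Proof of (ii):** The state of each component will be a tuple of *registers*, which it *owns*. Registers start empty and change at most once. A *bit* is set to each of the values 0 and 1 at rate 1. A *flag* is raised at rate 1 while a condition on the current state, its *guard*, holds.

For every $U\subset V$ we introduce a separate family of registers, using the sets $D^r_j$ for that $U$.

(a) Each $k\in U$ owns a bit $\xi_k$.

(b) Each $j\in V$ owns flags $T^r_{mj}$, for $1\le r\le q$ and $m\in\mathrm{An}(j)$. For $m\ne j$, the guard is that $T^r_{mp}$ is raised, where $p$ precedes $j$ on a fixed shortest directed path from $m$ to $j$.

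(c) The guard of $T^r_{jj}$ has two parts. First, if $r>1$, all $T^{r-1}_{mj}$ with $m\in\mathrm{An}(j)$ are raised. Second, the bits of the vertices in $D^r_j$ are all set and equal.

(d) Each $j\notin U$ with $D_j\ne\emptyset$ owns one more flag, its *signal*. The guard is that $T^q_{jj}$ is raised and the bits in $D_j$ equal 1.

This defines a homogeneous CFMP. In every reachable state,

$$T^r_{mj}\text{ is raised}\quad\Rightarrow\quad\text{the bits in }D^r_m\text{ are set and equal}. \tag{6}$$

*The list holds.* Let $I\not\to\{j\}\mid\text{rest}$ belong to $\Sigma$. Then $I\cap\mathrm{cl}(j)=\emptyset$, so the guards in (b) and the first part of (c) use no register owned by $I$. Suppose that this first part holds. By (6), each $D^{r-1}$–block of $\mathrm{An}(j)$ is either a single vertex or has all its bits set and equal. The set $D^r_j$ is a union of such blocks, and none of them lies inside $I$. In reachable states, the second part of (c) is therefore unchanged if $D^r_j$ is replaced by $D^r_j\setminus I$. Likewise, the signal can be computed from $T^q_{jj}$ and one bit in $D_j\setminus I$. Thus $V\setminus I$ suffices for $j$.

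*All other statements fail.* Suppose that a $D$–block of $\mathrm{An}(A\cup B\cup C)$ contains $a\in A$ and meets $D_b$, where $b\in B$. Consider the family of registers for $U=V\setminus(B\cup C)$, and fix $t>0$. For $e\in\{0,1\}$, let $\Omega_e$ be the event that just before $t$:

- $T^q_{mv}$ is raised for all $v\in A\cup B\cup C$ and $m\in\mathrm{An}(v)$;
- no signal of this family is raised;
- $\xi_a=e$.

This event belongs to $\mathcal F^{A\cup B\cup C}_{t^-}$. It has positive probability, since all bits may be set to $e$ and the flags then raised in order of $r$. By (6), on $\Omega_e$ all bits in the block of $a$ equal $e$, including those in $D_b$. Hence the signal of $b$ has intensity $e$ on $\Omega_e$, also after conditioning on $\mathcal F^{A\cup B\cup C}_{t^-}$.

Now exchange 0 and 1 in all bits of this family. This map preserves $Q$, leaves $x_{B\cup C}$ unchanged, and affects no guards except those of the signals. It therefore maps the possible paths in $\Omega_1$ onto the possible paths in $\Omega_0$. No function of $x_{B\cup C}$ can then be almost surely 1 on $\Omega_1$ and 0 on $\Omega_0$. So $A\not\to B\mid C$ fails.

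Finally, if $(k,j)$ is an edge of $G_\Sigma$ and $U=\{k\}$, then $k\in D_j$. The pairwise statement fails, and the graph of the process is $G_\Sigma$. ∎

Together with Lemma 3.3 this answers the question of the Introduction.

**Corollary 4.5** *What the graph implies*
The statement $A\not\to B\mid C$ holds in every deadline–free process with local independence graph $G$ if and only if $C$ strongly δ–separates $A$ from $B$ in $G$.

**Corollary 4.6** *Graphs for which (1) can be dropped*
Every deadline–free process with graph $G$ has the global dynamic Markov property if and only if

$$|\mathrm{cl}(m)\setminus\mathrm{cl}(j)|\le1\qquad\text{for all }j\in V,\ m\in\mathrm{An}(j). \tag{7}$$

**Proof:** For $U=V\setminus\mathrm{cl}(j)$, the vertex $j$ has a parent in $U$ in $G\langle U\rangle$ exactly when (7) fails at $j$. By Corollary 4.5, (7) holds exactly when all these processes have the local property. The local property is a special case of the global one. It also implies it, by Lemma 4.3 applied on $\mathrm{An}(A\cup B\cup C)$ with $D_j=\mathrm{cl}(j)\cap U$. ∎

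Condition (7) holds for all transitive graphs and for all graphs with at most three vertices. Example (2) thus has the smallest possible number of components for a deadline–free counterexample. There, discharge is a junction for $U=\{1,2\}$, and $G\langle U\rangle$ restores the edges from both treatments to relapse. In contrast, $\{3,4\}\not\to\{1,2\}\mid\emptyset$ is a strong δ–separation and follows from the graph alone.

The theorem also gives two lower bounds. The first shows that omitting components in groups of bounded size does not repair the pairwise definition.

**Corollary 4.7** *Size of the groups*
For each $n\ge4$ there is a homogeneous CFMP with graph $1\to2\to\dots\to n$ that violates the local property, although $I\not\to\{j\}\mid\text{rest}$ holds whenever $I\cap\mathrm{cl}(j)=\emptyset$ and $|I|\le n-3$. For deadline–free processes with any graph on $n$ vertices, these statements for $|I|\le n-2$ imply the local property.

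**Proof:** Let $\Sigma$ be the list in the first assertion and take $U=\{1,\dots,n-2\}$. This is a single $D^1$–block of $\mathrm{An}(n)$ and is not removable for $n$. Hence $D_n=U$, and Theorem 4.4(ii) applies. For the second assertion, the only remaining case is $I=V\setminus\{j\}$, which is Proposition 4.2 with $W=\{j\}$. ∎

The second follows the pattern of Studený's (1992) argument for conditional independence.

**Corollary 4.8** *No finite axiomatization of saturated statements*
Let $V=\{0,1,\dots,n\}$ with $n\ge2$. For deadline–free processes, the statements $\{k\}\not\to\{0\}\mid\text{rest}$, $k=1,\dots,n$, imply $\{1,\dots,n\}\not\to\{0\}\mid\emptyset$. This cannot be derived by rules on statements over $V$ that have fewer than $n$ premises and are valid for all homogeneous CFMPs.

**Proof:** The implication is Proposition 4.2. It is enough to show that a proper subset $\Sigma$ of the premises implies no statement outside $\Sigma$ with $A,B\ne\emptyset$. The graph $G_\Sigma$ is strongly connected, and $\mathrm{cl}(k)=V$ for $k\ge1$. If $|U|\ge2$, then every vertex of $U$ is a parent of every vertex of $B$ in $G_\Sigma\langle U\rangle$, so there is no separation. If $|U|=1$, the separations are the statements of $\Sigma$. Now apply Lemma 3.3 and Theorem 4.4(ii). ∎

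### 4.3 PROCESSES WITH DEADLINES

In the construction above, a component learns through flags that certain bits agree, and flags travel only along edges. With deadlines, the passage of time conveys this information to every component. A single junction anywhere in the graph then destroys the statement.

**Theorem 4.9** *What the graph implies when deadlines are allowed*
Let $A,B\ne\emptyset$. Then $A\not\to B\mid C$ holds in every process with local independence graph $G$ if and only if $G$ has no junction for $U$ and no edge from $A$ to $B$. Otherwise it fails in a possibly inhomogeneous CFMP with graph $G$.

**Proof:** For $k\in U$ we have $\{k\}\not\to B_k\mid\text{rest}$, where $B_k=\{m:k\notin\mathrm{cl}(m)\}$. If there is no junction, then $B_k\cup B_l=V$ for distinct $k,l\in U$. By Proposition 4.1, all of $U\setminus\mathrm{cl}(j)$ can be omitted from $\alpha_j$. For $D_j=\mathrm{cl}(j)\cap U$ the blocks are single vertices, so Lemma 4.3 proves sufficiency.

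For necessity, start with the process of Theorem 4.4(ii) for the pairwise list of $G$. It is a counterexample if there is an edge from $A$ to $B$. Otherwise let $m$ be a junction. We add registers that do not interact with the old ones. A register that is set "in period $i$" has total intensity $1/(i-t)$ on $(i-1,i)$ while empty, and intensity zero otherwise. It is thus almost surely set before time $i$.

- If $m\in U$, choose $k\in\mathrm{pa}(m)\cap U$. It draws a fair bit $\eta$ in period 1, and $m$ copies $\eta$ in period 2.
- If $m\notin U$, choose distinct $k,l\in\mathrm{pa}(m)\cap U$. They draw independent fair bits $\eta,\eta'$ in period 1, and $m$ records $\eta+\eta'$ modulo 2 in period 2.

After time 2, $\eta$ can be recovered with any one component omitted. Let some $a\in A$ copy $\eta$ in period 3, and let some $b\in B$ raise a new flag at rate $\eta$ after time 3. The graph is still $G$.

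For $t>3$, as long as the new flag is not raised, its intensity equals the copy held by $a$. Exchanging 0 and 1 in all new bits owned by $U$ keeps such a path possible, fixes $x_{B\cup C}$, and changes this intensity. As before, $A\not\to B\mid C$ fails. ∎

### 4.4 MEASURABLE SEPARABILITY

One might hope to check (1) from the pattern of permitted transitions. We show that this is impossible in general. The result is related to the undecidability of common knowledge in finite systems with perfect recall (van der Meyden, 1998).

Consider a homogeneous CFMP with a fixed initial state. A *word* is a finite sequence of jumps from that state, each with positive rate and each recorded by its component and new state. Its $A$–subword retains the jumps of the components in $A$. Given $A$ and $B$, two words are *linked* if they are connected by a chain of words in which neighbours have the same $A$–subword or the same $B$–subword.

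**Lemma 4.10** *Separability as connectivity*
Such a process satisfies (1) if and only if, whenever $A\cup B=V$, any two words with the same $(A\cap B)$–subword are linked.

**Proof:** Replacing $B$ by $B\cup(V\setminus A)$ enlarges the left side of (1) and preserves the right side. So we may assume $A\cup B=V$. Fix $t>0$ and condition on the history of $A\cap B$. Every word with the observed subword has positive conditional probability. Given the word, the remaining jump times have a positive density on an open convex set.

The event that the word at time $t$ lies in a given linkage class belongs to $\mathcal F^A_t\cap\mathcal F^B_t$. If a word outside the class has the same $(A\cap B)$–subword, then this event has conditional probability strictly between 0 and 1 whenever that subword is observed. So (1) fails.

Conversely, let an event have indicator $f(x_A)=g(x_B)$ almost surely. On the convex set of a word, $f$ and $g$ depend on disjoint sets of coordinates. Their common value is thus almost everywhere constant on each box in the set, and hence on the whole set. Two words with the same $A$–subword have convex sets with the same projection onto the jump times of $A\setminus B$, so their constants agree. The same holds for $B$. If all the words are linked, the indicator is therefore determined by the history of $A\cap B$. ∎

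Deleting a final jump made outside $A\cap B$ always gives a linked word. This settles the case $A\cap B=\emptyset$, so (1) holds for all such processes with two components.

**Theorem 4.11** *Undecidability of (1)*
No algorithm decides whether a homogeneous CFMP with three components, a fixed initial state and rates in $\{0,1\}$ satisfies (1).

**Proof:** A cellular automaton with finite alphabet $\Gamma$ and rule $\phi:\Gamma^d\to\Gamma$ acts on circular configurations $u\in\Gamma^n$ by

$$\Phi(u)_i=\phi(u_{i-d+1},\dots,u_i),$$

with indices modulo $n$. Mazoyer and Rapaport (1999) proved it undecidable whether all circular configurations of a given automaton evolve to the same fixed point. That point must be constant, so the position of the window is immaterial. By trying each letter, we may assume that the letter 0 is given, with $\phi(0,\dots,0)=0$, and ask whether every $u\in\Gamma^n$ reaches $0^n$, for every $n$.

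Components 1, 2 and 3 jump in turn, and every permitted move has rate 1. In the first round, components 1 and 2 choose colours $a,b\in\{0,1\}$ along with their first letters. Round $i$ proceeds as follows.

- Component 1 writes any letter $u_i\in\Gamma$.
- Component 2 writes $v_i\in\Gamma$, which is arbitrary for $i<d$. For $i\ge d$ it must be $u_i$ if $a=b$, and $\phi(u_{i-d+1},\dots,u_i)$ if $a\ne b$. Alternatively, component 2 may start with a blank and no colour, and then it writes only blanks.
- Component 3 writes *go* or *stop*. It may write *stop* only if there are no blanks and either $a=b$ and $v=u$, or $a\ne b$ and $v=\Phi(u)$. Nothing moves after *stop*.

Each component stores its own colour, its own first $d$ and last $d$ symbols, and the parity of its number of jumps. These finite states determine the permitted moves. The subword of a component contains exactly what that component has chosen and written.

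We apply Lemma 4.10, where only the cases $A,B\neq V$ with $A\cap B=\{c\}$ remain. By deleting final jumps, we may assume that the two words are both empty or both end with a jump of $c$. If $c$ is 1 or 2, they then have the same $\{c,3\}$–subword and are linked.

Let $c=3$, and consider words with $n$ rounds. A word ending in *go* is linked to the word in which component 2 writes blanks instead, and all these words are linked to each other. The words ending in *stop* are

$$(a,u;\,a,u)\qquad\text{and}\qquad(a,u;\,1-a,\Phi(u)),$$

where the two halves give the outputs of components 1 and 2. We have the links

$$(a,u;\,a,u)\ \sim\ (a,u;\,1-a,\Phi(u))\ \sim\ (1-a,\Phi(u);\,1-a,\Phi(u)).$$

If every $u$ reaches the fixed point $0^n$, all these words are therefore linked. Conversely, in each word the first configuration reaches $0^n$ exactly when the second does, so links preserve this property. Hence (1) holds if and only if every circular configuration reaches $0^n$. ∎

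## 5 DISCUSSION

Competing risks and events that require earlier events give rise to structural zeros, and these can invalidate δ–separation in a graph obtained from pairwise statements. For deadline–free processes, Corollary 4.5 says which conclusions remain safe, and (7) says when all of them do. Both can be checked on the graph, whereas (1) cannot in general be decided even from the rates. If further saturated statements have been established, Theorem 4.4 gives exactly what they add.

The positive results assume that intensities exist and that the initial states are independent. The processes constructed for completeness have large state spaces, and we have not determined whether more is implied when all components are binary. With deadlines we have treated only the pairwise list. The consequences of a general saturated list in that case remain open.
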